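# The Subspace Method for the Structured Real Stability Radius Without Smoothness: Convergence Orders, and Sharp Examples at Zero Frequency

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a stable system $x'=Ax$ under real perturbations $A+B\Delta C$. Its stability radius is the reciprocal of the peak of a function $\mu$ of the frequency. Aliyev's subspace method approaches this peak at a quadratic rate when a certain singular value is simple. We analyze the method without that hypothesis. We assume that $\mu$ decreases at least quadratically away from a local maximizer $\omega_*$, and that the reduced resolvents stay bounded at $\mathrm i\omega_*$.

If the transfer function $H$ is not real at $\mathrm i\omega_*$, the iterates near $\omega_*$ still have R-order at least $2$. If $\omega_*=0$, their R-order is at least $(\ell+5)/(\ell+2)$, where $\ell$ is the smallest odd integer with $H^{(\ell)}(0)\ne0$. We construct strictly dissipative systems on which the latter order is attained for any prescribed number of steps. The examples use one starting frequency if $\ell\le3$, and $\ell+2$ starting frequencies otherwise. In particular, the method can have order $8/5$.

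The proofs rest on a dimension-free perturbation bound for $\mu$ at non-real matrices, with the optimal exponent $1/2$. All convergence results concern exact arithmetic, with no truncation of the inner minimization.

## 1 Introduction

Let $A\in\mathbb R^{n\times n}$ be Hurwitz stable, and let $B\in\mathbb R^{n\times m}$, $C\in\mathbb R^{p\times n}$. The *structured real stability radius* of the system $x'=Ax$ is
$$r_{\mathbb R}(A;B,C):=\inf\{\|\Delta\| : \Delta\in\mathbb R^{m\times p},\ A+B\Delta C\text{ is not stable}\},$$
where $\|\cdot\|$ is the spectral norm. For a complex matrix $M=X+\mathrm iY$ with real $X,Y$, put
$$T(M,\gamma):=\begin{bmatrix}X&-\gamma Y\\ \gamma^{-1}Y&X\end{bmatrix},\qquad \sigma(M,\gamma):=\sigma_2(T(M,\gamma)),\qquad \mu(M):=\inf_{0<\gamma\le1}\sigma(M,\gamma).$$
Here $\sigma_2$ is the second largest singular value. With $H(s):=C(sI-A)^{-1}B$ and $\mu(\omega):=\mu(H(\mathrm i\omega))$, the formula of Qiu et al. [10] reads
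$$r_{\mathbb R}(A;B,C)^{-1}=\sup_{\omega\in\mathbb R}\mu(\omega).$$
For large $n$, Aliyev [1] maximizes $\mu$ for a small interpolating model, and then refines the model at the maximizer. We ask how far the quadratic convergence of this method extends beyond the smooth setting.

### 1.1 Literature Review

The method adapts the greedy framework of Aliyev, Benner, Mengi, Schwerdtner and Voigt [2] for the $\mathcal L_\infty$ norm. Its quadratic convergence [1, Theorem 3.7] is proved under these hypotheses: the optimal singular value is simple, $\mu''(\omega_*)\neq0$, the reduced resolvents are bounded, and $\gamma$ is confined to an interval $[\Gamma,1]$. This excludes the optimal frequency $\omega_*=0$, the optimal scaling $\gamma_*=1$, and the limit $\gamma\to0$. Six of the twelve test problems in [1] have $\omega_*=0$. Quadratic convergence is reported for them too, and the non-smooth analysis is left for future work.

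Kressner, Lu and Vandereycken [8] obtained the order $1+\sqrt2$ for a subspace method for smooth eigenvalue optimization. We borrow their idea of combining analyticity with all earlier interpolation points. The closest non-smooth result is that of Kangal and Mengi [7]. They prove quadratic convergence for minimizing the largest eigenvalue of a Hermitian family, when zero is interior to the Clarke derivative and a further generic condition holds. Their objective is Lipschitz in the matrix, whereas $\mu$ is not.

The discontinuity of real robustness margins is classical [3]. Qualitative continuity properties of $\mu$ are studied in [5, 6], and its treatment through the inertia of quadratic forms goes back to [5]. Our examples use classical facts on interpolation in the Hardy space and on compressions of the shift [11, 12]. For general remainder formulas of rational Krylov methods, see [9].

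In this work we replace smoothness by a quadratic growth condition and keep the bound on the reduced resolvents. The quadratic rate then survives, as an R-order, whenever $H(\mathrm i\omega_*)$ is not real. At $\omega_*=0$ it survives if $H'(0)\ne0$, and it can fail if $H'(0)=0$. Throughout, $\gamma$ ranges over all of $(0,1]$, as in the definition of the algorithm in [1].

Section 2 recalls the method and develops the perturbation theory of $\mu$. Section 3 proves the convergence orders, and Section 4 shows that they are attained at zero frequency.

## 2 Subspace Framework and Sensitivity of $\mu$

For a subspace $\mathcal V\subset\mathbb C^n$ with orthonormal basis $V$, set
$$A^V:=V^*AV,\qquad H^{\mathcal V}(s):=CV(sI-A^V)^{-1}V^*B,\qquad \mu^{\mathcal V}(\omega):=\mu(H^{\mathcal V}(\mathrm i\omega)).$$

**Algorithm 1** (Aliyev [1]). Choose $\omega_1\in\mathbb R$. For $k=1,2,\dots$:

1. Let $\mathcal V_k$ be spanned by the columns of $(\mathrm i\omega_jI-A)^{-l}B$ for $j\le k$ and $l=1,2,3$.
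2. Let $\omega_{k+1}$ be a global maximizer of $\mu^{\mathcal V_k}$ on $\mathbb R$.

Ties are broken by any fixed rule that depends only on $\mu^{\mathcal V_k}$. We speak of $j$ *starting frequencies* when $\omega_1,\dots,\omega_j$ are prescribed. We write $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ if also $b\lesssim a$. The following facts are known.

**Theorem 2.1.**

(i) ([4]; see [1, Theorem 2.1].) *If $j\le k$ and $\mathrm i\omega_jI-A^{V_k}$ is invertible, then $H^{\mathcal V_k}-H$ has a zero of order at least three at $\mathrm i\omega_j$.*

(ii) ([10].) *The function $\sigma(M,\cdot)$ is unimodal on $(0,1]$, so its sublevel sets are intervals.*

(iii) ([10].) *If $\operatorname{Im}M=y\mathbf e_1\mathbf e_1^T$ with $y>0$, then $\mu(M)=\lim_{\gamma\to0}\sigma(M,\gamma)$. This limit is the larger of the norms of $\operatorname{Re}M$ without its first column and $\operatorname{Re}M$ without its first row.*

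We add two elementary observations. Since $T(E,\gamma)=\operatorname{diag}(\gamma I,I)\,T(E,1)\operatorname{diag}(\gamma^{-1}I,I)$,
$$|\sigma(M+E,\gamma)-\sigma(M,\gamma)|\le\|E\|/\gamma. \tag{2.1}$$
If $u,v$ are real unit vectors and $u^TMv$ is real, then compressing $T(M,\gamma)$ by $\operatorname{diag}(u,u)$ and $\operatorname{diag}(v,v)$ gives $(u^TMv)I_2$. Hence
$$u^T(\operatorname{Im}M)v=0\quad\Longrightarrow\quad\mu(M)\ge|u^TMv|. \tag{2.2}$$

**Theorem 2.2 (Square-Root Bound).** *Let $M=X+\mathrm iY$ with $y:=\|Y\|>0$. Let $\tau\ge\mu(M)$, and put*
$$\kappa:=2y+\frac{2\max\{\|X\|^2-\tau^2,\,0\}}{y}.$$

(i) *For $0<\Gamma\le1$, we have $\min_{\Gamma\le\gamma\le1}\sigma(M,\gamma)\le\tau+\kappa\Gamma$.*

(ii) *For every $E\in\mathbb C^{p\times m}$, we have $\mu(M+E)\le\tau+2\sqrt{\kappa\|E\|}+\|E\|$.*

*Proof.* Write $w=(w_1,w_2)$ with $w_j=(u_j,v_j)\in\mathbb R^p\times\mathbb R^m$. Define a symmetric matrix $S=\begin{bmatrix}K&N\\N^T&K\end{bmatrix}$ by
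$$w_j^TKw_j=2u_j^TXv_j,\qquad w_1^TNw_2=\gamma^{-1}u_2^TYv_1-\gamma u_1^TYv_2. \tag{2.3}$$
Up to a permutation, $S$ is the symmetric dilation of $T(M,\gamma)$. Its second largest eigenvalue is therefore $\lambda:=\sigma(M,\gamma)$. By Rellich's theorem, $\lambda$ is piecewise analytic in $\gamma$. Apart from isolated points, there is a unit eigenvector $w$ with
$$\lambda'=w^TS'w=-2d/\gamma-4u_1^TYv_2\le-2d/\gamma+2y,\qquad d:=w_1^TNw_2.$$

Suppose that $d<0$, and put $r_j:=(\lambda I-K)w_j$. The eigenvalue equation gives $r_1=Nw_2$, $r_2=N^Tw_1$ and $w_j^Tr_j=d$. From $(\lambda I-K)^2=K^2-\lambda^2I+2\lambda(\lambda I-K)$ we get
$$\|r_1\|^2+\|r_2\|^2\le\|X\|^2-\lambda^2+4\lambda d.$$

Let $F:=\lambda I-S$ and $a:=(w_1,0)$. Then $Fa=(r_1,-r_2)$ and $a^TFa=d$. Let $b$ be the unit vector with $u_1=0$, $v_2=0$ whose components $u_2,v_1$ are leading singular vectors of $Y$ divided by $\sqrt2$. Then $b^TFb=\lambda-y/\gamma$.

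The matrix $F$ has at most one negative eigenvalue, so $[a\ b]^TF[a\ b]$ is not negative definite. Its first entry is negative, so its determinant is nonpositive:
$$d(\lambda-y/\gamma)\le(b^TFa)^2\le\|X\|^2-\lambda^2+4\lambda d.$$
Thus $-d/\gamma\le(\|X\|^2-\lambda^2)/y$.

Whatever the sign of $d$, we conclude that $\lambda'\le\kappa$ whenever $\lambda\ge\tau$. Choose $\gamma$ with $\sigma(M,\gamma)$ arbitrarily close to $\mu(M)$, and integrate from $\gamma$ to $\Gamma$ if $\gamma<\Gamma$. This proves (i). For $E\ne0$, part (ii) follows from (i) and (2.1) with $\Gamma=\min\{1,\sqrt{\|E\|/\kappa}\}$. ∎

In particular, $\mu$ is locally Hölder continuous with exponent $1/2$ on the non-real matrices. Part (i) bounds the error caused by the truncation $\gamma\ge\Gamma$ used in [1].

**Remark 2.3.** Both exponents are optimal. For $M_t=\begin{bmatrix}\mathrm iy&1\\1&-\mathrm it\end{bmatrix}$ with $t\ge0$, the matrix $T(M_t,\gamma)$ splits into the blocks
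$$\begin{bmatrix}1&-\gamma y\\-t/\gamma&1\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}1&\gamma t\\y/\gamma&1\end{bmatrix}.$$
Each has the eigenvalue $1+\sqrt{yt}$. Hence $\mu(M_t)\ge1+\sqrt{yt}$, while $\mu(M_0)=1$ and $\kappa=2y$. For $t=0$, both blocks have norm at least $1+\gamma y/2$.

By Theorem 2.2, a model error of size $\epsilon$ moves a quadratic peak by $O(\epsilon^{1/4})$. This is too weak for quadratic convergence. The next result shows that the square-root gain at nearby matrices is essentially no larger than at the peak itself. The gain therefore cancels when two frequencies are compared.

**Theorem 2.4.** *Let $\operatorname{Im}M_*\ne0$. There are $r_0>0$ and a function $\psi:\mathbb C^{p\times m}\to[0,\infty)$ such that*

(i) *$\psi(tE)=\sqrt t\,\psi(E)$ for $t\ge0$, and $|\psi(E)-\psi(E')|\lesssim\|E-E'\|^{1/2}$.*

*Moreover, if $\|M-M_*\|\le r\le r_0$ and $\|E\|\le\epsilon\le r^3$, then*

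(ii) *$\mu(M_*+E)\ge\mu(M_*)+\psi(E)-O(\sqrt{\epsilon r})$,*

(iii) *$\mu(M+E)\le\mu(M)+\psi(E)+O(\sqrt{\epsilon r})$.*

*The implied constants depend only on $M_*$.*

*Proof.* We have $\sigma(M,\gamma)\ge\sigma_2(\operatorname{Im}M)/\gamma$ and $\sigma(M,1)=\|M\|$. So if $\operatorname{Im}M_*$ has rank at least two, the relevant $\gamma$ are bounded away from zero near $M_*$. Then $\mu$ is Lipschitz there by (2.1), and $\psi=0$ works.

Now let the rank be one, and let $\epsilon>0$. Put $\mu_*:=\mu(M_*)$ and $\Lambda:=\sqrt{\epsilon r}\ge\epsilon^{2/3}$.

*Step 1: a semidefinite criterion.* Real orthogonal transformations on either side preserve $\sigma$, so assume $\operatorname{Im}M_*=y_*\mathbf e_1\mathbf e_1^T$ with $y_*>0$. Near $M_*$, the largest singular value of $\operatorname{Im}M$ is simple. Hence there are such transformations, smooth in $M$ and equal to the identity at $M_*$, that bring $M$ to the form $X+\mathrm iY$ with $Y=\operatorname{diag}(y,Z)$.

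We use (2.3) for this form. Split $v_1=(\alpha_1,v_1')$ and $u_2=(\alpha_2,u_2')$ with scalar $\alpha_j$. Put $f_1:=u_1^TX\mathbf e_1$ and $f_2:=\mathbf e_1^TXv_2$. The terms of $w^T(\tau I-S)w$ that contain $\alpha_1$ or $\alpha_2$ are
$$\tau(\alpha_1^2+\alpha_2^2)-2(y/\gamma)\alpha_1\alpha_2-2\alpha_1f_1-2\alpha_2f_2.$$
Fix $\gamma_1\in(0,1]$ so that $\tau\gamma\le y/2$ for $0\le\tau\le\mu_*+2$ and $\gamma\le\gamma_1$. In this range, the quadratic part in $(\alpha_1,\alpha_2)$ has one eigenvalue of each sign. The stationary value over $(\alpha_1,\alpha_2)$ is
$$\frac{\tau\gamma^2(f_1^2+f_2^2)+2\gamma yf_1f_2}{y^2-\tau^2\gamma^2}.$$
The inequality $\sigma(M,\gamma)\le\tau$ means that $\tau I-S$ has at most one negative eigenvalue. The inertia formula for Schur complements therefore gives
$$\sigma(M,\gamma)\le\tau\iff Q(M,\tau,\gamma):=\tau I-\mathcal K(M)-\gamma^{-1}\mathcal Z(M)+\gamma\mathcal W(M)+\gamma^2\mathcal R(M,\tau,\gamma)\succeq0. \tag{2.4}$$
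Here $\mathcal R$ is smooth up to $\gamma=0$. The symmetric matrices act on $z=((u_1,v_1'),(u_2',v_2))$ by
$$z^T\mathcal Kz=2u_1^TX\binom{0}{v_1'}+2\binom{0}{u_2'}^{T}Xv_2,\qquad z^T\mathcal Zz=2u_2'^TZv_1',\qquad z^T\mathcal Wz=2u_1^TYv_2+\frac{2f_1f_2}{y}.$$
With respect to the two parts of $z$, the matrix $\mathcal K$ is block diagonal, while $\mathcal Z$ and $\mathcal W$ have zero diagonal blocks. Differentiating the Schur complement shows that
$$\partial Q/\partial\tau\succeq I. \tag{2.5}$$

*Step 2: the function $\psi$.* By Theorem 2.1(iii), $\mu_*$ is the largest eigenvalue of $\mathcal K(M_*)$. Let $P$ be the orthogonal projector onto its eigenspace; it is block diagonal. Put $\mathcal W_*:=\mathcal W(M_*)$, and let $\mathcal Z_E$ be the derivative of $\mathcal Z$ at $M_*$ in the direction $E$. Define
$$\Psi(\mathcal Z):=\inf_{\gamma>0}\gamma^{-1}\|P(\mathcal Z-\gamma^2\mathcal W_*)P\|,\qquad\psi(E):=\Psi(\mathcal Z_E).$$
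Homogeneity follows by rescaling $\gamma$. For $s>0$ and $\hat\gamma=\sqrt{\gamma^2+s^2}$,
$$\hat\gamma^{-1}\|P(\mathcal Z+\mathcal Z'-\hat\gamma^2\mathcal W_*)P\|\le\gamma^{-1}\|P(\mathcal Z-\gamma^2\mathcal W_*)P\|+\|\mathcal Z'\|/s+s\|\mathcal W_*\|. \tag{2.6}$$
Taking $s=\|\mathcal Z'\|^{1/2}$ shows that $\Psi$ is Hölder continuous with exponent $1/2$. This proves (i).

*Step 3: proof of (ii).* By Theorem 2.1(ii) and (iii), $\sigma(M_*,\cdot)$ is nondecreasing. With (2.1), this gives
$$\sigma(M_*+E,\gamma)\ge\sigma(M_*+E,\epsilon^{1/3})-2\epsilon^{2/3}\qquad(\gamma\ge\epsilon^{1/3}).$$
So it suffices to bound $\tau:=\sigma(M_*+E,\gamma)$ from below for $\gamma\le\epsilon^{1/3}$, and we may assume $\tau\le\mu_*+2$. Compress (2.4) to the range of $P$. A symmetric matrix with two zero diagonal blocks has its norm as largest eigenvalue, so
$$\tau\ge\mu_*+\Psi(\mathcal Z(M_*+E))-O(\epsilon+\gamma^2).$$
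Since $\mathcal Z(M_*+E)=\mathcal Z_E+O(\epsilon^2)$, part (ii) follows.

*Step 4: a scaling for $E$.* We claim that there is $\gamma_0$ with
$$\Lambda\le\gamma_0\lesssim\sqrt{\epsilon/r},\qquad\gamma_0^{-1}\|P(\mathcal Z_E-\gamma_0^2\mathcal W_*)P\|\le\psi(E)+O(\Lambda). \tag{2.7}$$
If $P\mathcal W_*P=0$, take $\gamma_0=\sqrt{\epsilon/r}$. Otherwise, choose $\tilde\gamma$ that attains the infimum $\psi(E)$ up to $\Lambda$. Then $\tilde\gamma\lesssim\sqrt\epsilon+\epsilon/\tilde\gamma$, so $\tilde\gamma\lesssim\sqrt\epsilon$. By (2.6), $\gamma_0=\sqrt{\tilde\gamma^2+\Lambda^2}$ works.

From (2.7) and $\epsilon\le r^3$ we obtain
$$\epsilon+\gamma_0^2+\epsilon^2/\gamma_0^2+r\gamma_0+r\epsilon/\gamma_0\lesssim\Lambda. \tag{2.8}$$

*Step 5: proof of (iii).* Choose $\gamma$ with $\tau:=\sigma(M,\gamma)\le\mu(M)+\Lambda$. By Theorem 2.2, $\tau$ is as close to $\mu_*$ as we wish if $r_0$ is small. If $\gamma>\gamma_1/2$, then (2.1) already gives (iii). Otherwise, put
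$$\gamma':=\sqrt{\gamma^2+\gamma_0^2}\le\gamma_1,\qquad\theta:=\gamma/\gamma',\qquad\text{so that}\qquad\frac{\gamma_0^2}{2\gamma'^2}\le1-\theta\le\frac{\gamma_0^2}{\gamma'^2}.$$
Let $D:=\tau I-\mathcal K(M)$ and
$$J:=\mathcal Z(M+E)-\mathcal Z(M)-\gamma_0^2\mathcal W(M)=\mathcal Z_E-\gamma_0^2\mathcal W_*+O\big(r(\epsilon+\gamma_0^2)\big).$$
Substitution in (2.4) gives
$$Q(M+E,\tau,\gamma')=\theta\,Q(M,\tau,\gamma)+(1-\theta)D-J/\gamma'+O(\epsilon+\gamma_0^2). \tag{2.9}$$
For the terms with $\mathcal R$ we used $\gamma(\gamma'-\gamma)\le\gamma_0^2$ and $(1-\theta)\gamma^2\le\gamma_0^2$.

We have $Q(M,\tau,\gamma)\succeq0$, and its diagonal blocks show that $D\succeq-O(\gamma^2)I$. Let $P_M=P+O(r)$ be the spectral projector of $\mathcal K(M)$ for the eigenvalues that tend to $\mu_*$ as $M\to M_*$. On the range of $I-P_M$, the matrix $D$ is bounded below by a constant $g>0$. For a unit vector $z$ with $z_\perp:=(I-P_M)z$, it follows that
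$$(1-\theta)z^TDz\ge\frac{g\gamma_0^2}{2\gamma'^2}\|z_\perp\|^2-O(\gamma_0^2).$$
On the other hand, by (2.7) and (2.8),
$$\frac{|z^TJz|}{\gamma'}\le\frac{\|P_MJP_M\|}{\gamma_0}+\frac{2\|J\|\,\|z_\perp\|}{\gamma'}\le\psi(E)+O(\Lambda)+\frac{g\gamma_0^2}{2\gamma'^2}\|z_\perp\|^2+\frac{2\|J\|^2}{g\gamma_0^2}.$$
The last term is $O(\Lambda)$, because $\|J\|\lesssim\epsilon+\gamma_0^2$. Thus (2.9) yields $Q(M+E,\tau,\gamma')\succeq-(\psi(E)+O(\Lambda))I$. By (2.5) and (2.4), $\sigma(M+E,\gamma')\le\tau+\psi(E)+O(\Lambda)$. ∎

## 3 Rate of Convergence Analysis

Let $\omega_*$ be a local maximizer of $\mu(\cdot)$, and put $\mu_*:=\mu(\omega_*)$. Our first assumption takes the place of both simplicity and the condition $\mu''(\omega_*)\ne0$. It does not require $\mu$ to be continuous. The second is [1, Assumption 3.3], with $\beta$ decreased so that it also serves for $A$.

**Assumption 3.1 (Quadratic Growth).** *There is $c>0$ such that $\mu(\omega)\le\mu_*-c(\omega-\omega_*)^2$ for all $\omega$ near $\omega_*$.*

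**Assumption 3.2 (Non-degeneracy).** *There is $\beta>0$ such that $\sigma_{\min}(\mathrm i\omega_*I-A)\ge\beta$ and $\sigma_{\min}(\mathrm i\omega_*I-A^{V_k})\ge\beta$ for all $k$.*

We distinguish three cases and attach an integer $q$ to each.

**Case A: $\operatorname{Im}H(\mathrm i\omega_*)\neq0$.** Put $q:=3$. The optimal singular value may have any multiplicity, and both $\gamma_*=1$ and $\gamma\to0$ are allowed.

**Case B: $\omega_*=0$.** Let $\ell$ be the smallest odd integer with $H^{(\ell)}(0)\ne0$, and put $q:=\ell+2$. Such an $\ell$ exists, because an even, stable, strictly proper rational function is zero.

**Case C: a transversal jump at $\omega_*\neq0$.** Here $\operatorname{Im}H(\mathrm i\omega)$ vanishes at $\omega_*$ with nonzero derivative, and $\limsup_{\omega\to\omega_*,\ \omega\ne\omega_*}\mu(\omega)<\mu_*$. Put $q:=3$. For $m=p=1$, this is a transversal crossing of the real axis by the Nyquist curve, away from the origin.

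Set $\rho:=1+3/q$ and $a:=8/\beta$. Given $0<\delta<1/a$, define
$$\delta_1=\dots=\delta_q:=\delta,\qquad a\delta_{k+1}:=(a\delta_k)^\rho\quad(k\ge q).$$
In this section, constants depend only on $H$, $\omega_*$, $\beta$ and a bound for $\|B\|\|C\|$. They do not depend on $n$, $k$ or $\delta$. We write $M(x):=H(\mathrm i(\omega_*+x))$.

**Lemma 3.3.** *Let Assumption 3.2 hold and let $k\ge q$. Let $\mathcal V$ be a subspace of Algorithm 1 whose frequencies include distinct points $\omega_*+x_j$ with $|x_j|\le\delta_j$, for $j=1,\dots,k$. Then*
$$E(x):=H^{\mathcal V}(\mathrm i(\omega_*+x))-M(x)=w(x)^3G(x),\qquad w(x):=\prod_{j=1}^k\frac{a(x-x_j)}2,$$
*where, for complex $|x|\le\delta$,*
$$\|G(x)\|\lesssim1,\qquad\|G(x)-G(0)\|\lesssim|x|,\qquad|w(x)|\le a\delta\,\big(a\max\{|x|,\delta_k\}\big)^{1+q/3}.$$

*Proof.* On the disc $|x|\le\beta/2$, the function $E$ is analytic and bounded by $4\|B\|\|C\|/\beta$. By Theorem 2.1(i), $G=E/w^3$ is analytic there too. Since $|w|\ge1$ on the boundary, the maximum principle and Schwarz's lemma give the bounds on $G$.

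Put $m_j:=a\max\{|x|,\delta_j\}\le1$, so that $|w(x)|\le m_1\cdots m_k$. For $k=q$, this product is $(a\delta)^q\le(a\delta)^{2+q/3}$. For $k\ge q$ we have $m_k^\rho\le m_{k+1}$, that is, $m_k^{1+q/3}\le m_{k+1}^{q/3}$. The bound on $w$ follows by induction. ∎

**Theorem 3.4 (Convergence Without Smoothness).** *Let Assumptions 3.1 and 3.2 hold, together with Case A, B or C. Run Algorithm 1 with at most $q$ starting frequencies. There is a constant $\delta_0\in(0,\beta/8)$ with the following property.*

*Let $0<\delta\le\delta_0$, and let $\omega_*+x_1,\ \omega_*+x_2,\dots$ be the distinct iterates in $[\omega_*-\delta,\omega_*+\delta]$, in order of first appearance. Then*
$$|x_k|\le\frac\beta8\Big(\frac{8\delta}\beta\Big)^{\rho^{\,k-q}}\qquad(k\ge q), \tag{3.1}$$
*where $\rho=2$ in Cases A and C, and $\rho=(\ell+5)/(\ell+2)$ in Case B.*

*Proof.* We show by induction that $|x_j|\le\delta_j$. This is trivial for $j\le q$. Let it hold up to some $k\ge q$, and suppose that $x:=x_{k+1}$ satisfies $|x|>\delta_{k+1}$.

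Apply Lemma 3.3 to the subspace $\mathcal V$ that produces $x$. Put $R:=\max\{|x|,\delta_k\}$. Then $(aR)^\rho\le a|x|$, and so, for a constant $L$,
$$\|E(\xi)\|\le\epsilon:=L\delta^3|x|^q\qquad(|\xi|\le R). \tag{3.2}$$
In each case we show that $\omega_*+x$ cannot maximize $\mu^{\mathcal V}$ if $\delta_0$ is small.

*Case A.* Apply Theorem 2.4 with $M_*=M(0)$ and with $r$ a sufficiently large constant multiple of $|x|$. Maximality means that $\mu(M(0)+E(0))\le\mu(M(x)+E(x))$. Therefore
$$cx^2\le\mu_*-\mu(M(x))\le\psi(E(x))-\psi(E(0))+O(\delta^{3/2}x^2). \tag{3.3}$$
Replacing $E(x)$ by $w(x)^3G(0)$ changes $\psi$ by $O(\sqrt{\epsilon|x|})=O(\delta^{3/2}x^2)$.

By homogeneity, the function $t\mapsto\psi(t^3G(0))$ on $\mathbb R$ is continuously differentiable, with derivative $O(|t|^{1/2})$. On the disc of radius $R$ we have $|w|\lesssim\delta R^2$, so Schwarz's lemma gives $|w(x)-w(0)|\lesssim\delta R|x|$. The numbers $w(x)$ and $w(0)$ are real, and $R^2\lesssim|x|$. Hence
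$$|\psi(w(x)^3G(0))-\psi(w(0)^3G(0))|\lesssim\delta^{3/2}R^2|x|\lesssim\delta^{3/2}x^2.$$
Thus (3.3) gives $c\lesssim\delta^{3/2}$, which is false for small $\delta$.

*Case B.* Since $H$ has real coefficients,
$$\operatorname{Re}M(\xi)=H(0)+O(\xi^2),\qquad\operatorname{Im}M(\xi)=\xi^\ell Y_\ell+O(|\xi|^{q}),\qquad Y_\ell\ne0,$$
and $\mu_*=\|H(0)\|$. Apply Theorem 2.2 to $M(x)$ with $\tau=\mu_*-cx^2$. Then $\kappa\lesssim|x|^{2-\ell}$, and so
$$\mu^{\mathcal V}(x)\le\mu_*-cx^2+O(\delta^{3/2}x^2). \tag{3.4}$$

We now find a better frequency. Let $u,v$ be leading real singular vectors of $H(0)$, and fix real vectors $\hat u,\hat v$ with $\hat u^TY_\ell\hat v\ne0$. Let $u_\theta,v_\theta$ be the normalizations of $u+\theta\hat u$ and $v+\theta\hat v$. For small $\theta>0$,
$$|u_\theta^TY_\ell v_\theta|\gtrsim\theta^2,\qquad u_\theta^TH(0)v_\theta\ge\mu_*-O(\theta^2).$$
The first bound holds because $(u+\theta\hat u)^TY_\ell(v+\theta\hat v)$ is a nonzero quadratic polynomial. The second holds because its left side is smooth and maximal at $\theta=0$.

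Put $r:=\delta^{3/q}|x|$, so that $\epsilon=Lr^q$, and let $\theta$ be a large constant multiple of $r$. Then
$$u_\theta^T\operatorname{Im}H^{\mathcal V}(\pm\mathrm ir)\,v_\theta=\pm r^\ell u_\theta^TY_\ell v_\theta+O(r^{\ell+2}),$$
and these two numbers have opposite signs. At a zero $\xi\in(-r,r)$, (2.2) gives
$$\mu^{\mathcal V}(\xi)\ge\mu_*-O(r^2)=\mu_*-O(\delta^{6/q}x^2).$$
For small $\delta$, this exceeds the right side of (3.4).

*Case C.* Choose $\eta>0$ such that $\mu\le\mu_*-2\eta$ in a punctured neighborhood of $\omega_*$. Theorem 2.2 applies to $M(x)$ with $\kappa\lesssim1/|x|$. By (3.2), $\mu^{\mathcal V}(\omega_*+x)\le\mu_*-2\eta+O(\delta)$.

Fix real unit vectors with $u^TM(0)v\ge\mu_*-\eta$ and $u^T\operatorname{Im}M'(0)\,v\ne0$. By (3.2), the function $u^T\operatorname{Im}(M+E)\,v$ changes sign on $[-|x|,|x|]$. At a zero, (2.2) gives the larger value $\mu^{\mathcal V}\ge\mu_*-\eta-O(\delta)$. ∎

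**Remark 3.5.** Like [1, Theorem 3.7], this theorem does not say that the iterates come near $\omega_*$. Suppose that they converge to $\omega_*$. A repeated iterate makes the sequence constant, so it must equal $\omega_*$. Thus (3.1) gives R-order at least $\rho$. In finite dimension the subspaces eventually stop growing, so the content of (3.1) lies in its independence of $n$.

## 4 Examples Attaining the Bounds

Fix an odd $\ell\geq1$, and put $q:=\ell+2$ and $\rho:=1+3/q$. In this section, implied constants depend only on $q$. We first choose small parameters $\varepsilon,\nu>0$ depending on $q$, and then take $t>0$ sufficiently small. Put $\chi(\omega):=\omega^2/(1+\omega^2)$.

### 4.1 Construction of the Systems

Our transfer functions are diagonal, which makes $\mu$ explicit.

**Lemma 4.1.** *For $a,b\in\mathbb C$,*
$$(|\operatorname{Im}a|+|\operatorname{Im}b|)\,\mu(\operatorname{diag}(a,b))^2=|\operatorname{Im}b|\,|a|^2+|\operatorname{Im}a|\,|b|^2.$$

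*Proof.* We may assume that $a,b$ are not both real and that $|a|\ge|b|$. Let $\tau\ge0$ be the asserted value of $\mu$, and put $s:=\gamma^{-1}-\gamma$. The two singular values of $T(a,\gamma)$ have product $|a|^2$ and difference $s|\operatorname{Im}a|$. So the larger is nondecreasing in $s$, and the smaller is nonincreasing. If $b=0$, the smaller one tends to $0=\tau$, and we are done.

Otherwise $\tau>0$, and $s_0:=(|a|^2-|b|^2)/(\tau(|\operatorname{Im}a|+|\operatorname{Im}b|))$ satisfies
$$|a|^2-\tau^2=s_0\tau|\operatorname{Im}a|,\qquad\tau^2-|b|^2=s_0\tau|\operatorname{Im}b|.$$
At $s_0$, the smaller value for $a$ and the larger value for $b$ both equal $\tau$, so $\sigma=\tau$. For $s\le s_0$, both values for $a$ are at least $\tau$. For $s\ge s_0$, the larger values for $a$ and for $b$ are at least $\tau$. ∎

For odd $j$, there is a real strictly proper function $h_j$ whose only pole is $-1$, of order $(j+1)/2$, with
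$$h_j(0)=1,\qquad\operatorname{Im}h_j(\mathrm i\omega)=-\frac{c_j\,\omega^j}{(1+\omega^2)^{(j+1)/2}},\qquad c_j>0.$$
Indeed, let $\phi$ be the principal part at $-1$ of the odd function $s^j/(1-s^2)^{(j+1)/2}$, which then equals $\phi(s)-\phi(-s)$. The identity $\phi(0)=-\pi^{-1}\int_{\mathbb R}\omega^{-1}\operatorname{Im}\phi(\mathrm i\omega)\,d\omega$ shows that $h_j=\phi/\phi(0)$ works. For example,
$$h_1=\frac1{s+1},\qquad h_3=\frac{2s+1}{(s+1)^2},\qquad h_5=\frac{\frac83s^2+3s+1}{(s+1)^3}.$$

Let $\zeta:=s/(2(s+1))$. Then $1/(s+1)=1-2\zeta$, and $|\zeta|\le1/2$ on the imaginary axis. Put $(d,\alpha):=(2,1/48)$ if $\ell\le3$, and $(d,\alpha):=(q-1,0)$ if $\ell\ge5$. Define
$$H:=\operatorname{diag}(h,g),\qquad h:=h_q-\frac{\varepsilon}{s+1}\Big(\frac{(\zeta/2)^{d+1}}{1-\zeta/2}+\alpha\zeta^2\Big),\qquad g:=\nu h_\ell. \tag{4.1}$$
The odd part of $h-h_q$ is $O(s^q)$ at zero; for $\ell\le3$, the choice of $\alpha$ cancels the cubic term. From now on we suppress the argument $\mathrm i\omega$. For small $\varepsilon$, the function $\operatorname{Im}h$ has the sign of $-\omega$, and
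$$|\operatorname{Im}h|\asymp\min\{|\omega|^q,|\omega|^{-1}\},\qquad\chi|\operatorname{Im}g|\asymp\nu|\operatorname{Im}h|,\qquad\big||h|^2-1\big|\lesssim\chi. \tag{4.2}$$

The quotient $\varrho:=\operatorname{Im}h/\operatorname{Im}g\asymp\chi/\nu$ is rational in $\omega$. By Lemma 4.1,
$$1-\mu(\omega)^2=\frac{\varrho(1-|g|^2)+1-|h|^2}{1+\varrho}\gtrsim\chi(\omega) \tag{4.3}$$
for small $\nu$. The identity also holds at $\omega=0$, where $\mu=1$. So $\mu$ is real analytic, its only global maximizer is $0$, and $\mu''(0)<0$.

**Lemma 4.2.** *Let $r>0$ be small. Let $\tilde h=h+e$, where $e$ is continuous on $\mathbb R$, vanishes at infinity and satisfies $|e|\le\chi+r^2$. Suppose that $\operatorname{Im}\tilde h$ has a zero in $[-r,r]$. Then $\mu(\operatorname{diag}(\tilde h,g))$ attains its maximum, and the following hold at every maximizer $x$.*

(i) *If $|x|\ge r/2$, then $|\operatorname{Im}\tilde h|<|\operatorname{Im}h|/2$.*

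(ii) *If $|x|\le r$, then $|\operatorname{Im}e|\lesssim r^2|x|^\ell$.*

*Proof.* The function is upper semicontinuous, nonnegative and vanishes at infinity, so it attains its maximum $\tilde\mu$. We have $\big||\tilde h|^2-1\big|\lesssim\chi+r^2$. At the given zero, (2.2) yields $\tilde\mu^2\ge1-O(r^2)$. In particular, $\tilde\mu^2-|g|^2\ge1/2$. At $x$, Lemma 4.1 gives
$$|\operatorname{Im}\tilde h|\,(\tilde\mu^2-|g|^2)=|\operatorname{Im}g|\,(|\tilde h|^2-\tilde\mu^2)\lesssim(\chi+r^2)|\operatorname{Im}g|.$$
If $|x|\ge r/2$, the right side is $O(\nu|\operatorname{Im}h|)$ by (4.2). This proves (i) for small $\nu$. If $|x|\le r$, both the right side and $|\operatorname{Im}h|$ are $O(r^2|x|^\ell)$, which proves (ii). ∎

We first realize $h$ on the Hardy space $\mathcal H^2$ of the unit disc, identified with the square-summable coefficient sequences. By (4.1),
$$(s+1)h(s)=f(\zeta):=f_0(\zeta)-\frac\varepsilon{1-\zeta/2},$$
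where $f_0$ is a real polynomial of degree at most $d$ with bounded coefficients. Let $\mathbf c$ be the coefficient sequence of $f$, and let $\mathcal S$ be the forward shift. Put
$$A_\infty:=-(I-\mathcal S/2)^{-1},\qquad\mathbf b:=(1,\tfrac12,\tfrac14,\dots)^T.$$
Then
$$\mathbf x(s):=(sI-A_\infty)^{-1}\mathbf b=\frac{(1,\zeta,\zeta^2,\dots)^T}{s+1},\qquad\mathbf c^T\mathbf x(s)=h(s).$$
Moreover, $\|A_\infty\|\le2$ and $A_\infty+A_\infty^*\preceq-\frac43I$. Indeed, for $v=(I-\mathcal S/2)y$,
$$\operatorname{Re}\langle y,v\rangle-\tfrac23\|v\|^2=\tfrac16\big(\|y\|^2+\operatorname{Re}\langle y,\mathcal Sy\rangle\big)\ge0.$$

Let $\Pi$ be the orthogonal projector onto an $\mathcal S^*$-invariant subspace. Then $\Pi A_\infty=\Pi A_\infty\Pi$, and so
$$\Pi(sI-A_\infty)\Pi\,\mathbf x(s)=\Pi\mathbf b. \tag{4.4}$$
In other words, the projected system has the state $\Pi\mathbf x(s)$. Let $\mathcal U_k$ be the span of $\mathbf x,\mathbf x',\mathbf x''$ at $\mathrm i\omega_1,\dots,\mathrm i\omega_k$. This is the subspace that Algorithm 1 forms for $(A_\infty,\mathbf b)$. It is $\mathcal S^*$-invariant, because $\mathcal S^*\mathbf x=\zeta\mathbf x$. Write the corresponding reduced function on the imaginary axis as $h+e_k$.

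**Lemma 4.3.** *Let $3k>d$, and let $\omega_1,\dots,\omega_k$ be distinct with $|\omega_j|\le t$ and $\sum_j|\omega_j|\le(q+1)t$. Put $\vartheta_k:=(6t)^{3k}/(\varepsilon t^d)$. Then, for all real $\omega$,*
$$e_k(\omega)=\frac{\varepsilon\,\mathrm i^{3k}}{(1+\mathrm i\omega)^{3k+1}(1-\zeta/2)}\prod_{j=1}^k\Big(\frac{\omega-\omega_j}4\Big)^3\exp\Big(\frac{3\mathrm i}4\sum_{j=1}^k\omega_j+O(t^2+t|\zeta|+\vartheta_k)\Big). \tag{4.5}$$

*Proof.* Let $\zeta_j$ be the value of $\zeta$ at $\mathrm i\omega_j$. Put $b_j(\zeta):=(\zeta-\zeta_j)/(1-\bar\zeta_j\zeta)$ and $\Theta:=\prod_jb_j^3$.

By (4.4), $e_k=-((I-\Pi)^T\mathbf c)^T\mathbf x$, where $\Pi$ projects onto $\mathcal U_k$. The operator $(I-\Pi)^T$ is the orthogonal projector onto the functions with triple zeros at all $\zeta_j$, that is, onto $\Theta\mathcal H^2$. It maps $f$ to $\Theta P_+(\overline\Theta f)$, where $P_+$ is the projection of $L^2$ of the circle onto $\mathcal H^2$. Since $1/(1-\zeta/2)$ is the reproducing kernel at $1/2$,
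$$e_k=\frac{\Theta(\zeta)}{s+1}\Big(\frac{\varepsilon\,\overline{\Theta(1/2)}}{1-\zeta/2}-P_+(\overline\Theta f_0)(\zeta)\Big).$$

The polynomial $P_+(\overline\Theta f_0)$ involves only the Taylor coefficients of $\Theta$ up to degree $d$. On $|\zeta|=t$ we have $|b_j|\le2t$, so these coefficients have modulus at most $(2t)^{3k}t^{-d}$. Also $|\Theta(1/2)|\ge3^{-3k}$. Hence the second term in the bracket has relative size $O(\vartheta_k)$, which is small.

Finally, $\zeta_j=\mathrm i\omega_j/2+O(\omega_j^2)$ gives
$$b_j(\zeta)=\frac{\mathrm i(\omega-\omega_j)}{2(1+\mathrm i\omega)}\,e^{-\mathrm i\omega_j+O(\omega_j^2+|\omega_j\zeta|)},\qquad\overline{b_j(1/2)}=\tfrac12\,e^{5\mathrm i\omega_j/4+O(\omega_j^2)}.$$
Multiplying these expressions proves (4.5). ∎

### 4.2 Order of the Iterates

**Theorem 4.4 (Sharpness at Zero Frequency).** *For the function $H$ in (4.1), Case B holds with the given $\ell$. The function $\mu$ is real analytic, has its only global maximizer at $0$, and satisfies $\mu''(0)<0$.*

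*Let $t>0$ be sufficiently small. If $\ell\le3$, start Algorithm 1 from $\omega_1=t$ and put $k_0:=2$. If $\ell\ge5$, start it from $q$ distinct frequencies in $[t/2,t]$ and put $k_0:=q$.*

*There are $c_-,c_+>0$ such that, for every $N>k_0$, the function $H$ has a real realization $(A,B,C)$ of order at most $6N+2q$ with the following properties.*

(i) *$A+A^T\preceq-\frac43I$ and $\|A\|+\|B\|+\|C\|\lesssim1$. In particular, Assumption 3.2 holds with $\beta=2/3$.*

(ii) *The iterates $\omega_1,\dots,\omega_{N+1}$ are nonzero and lie in $[-t,t]$. For $k_0<k\le N$,*
$$|\omega_{k+1}|\le\tfrac12|\omega_k|\qquad\text{and}\qquad c_-|\omega_k|^{\frac{\ell+5}{\ell+2}}\le|\omega_{k+1}|\le c_+|\omega_k|^{\frac{\ell+5}{\ell+2}}.$$

*Proof.* The first assertions follow from (4.2) and (4.3). In Steps 1 and 2 we study the infinite sequence generated by the reduced functions $\operatorname{diag}(h+e_k,g)$. Step 3 passes to finite matrices.

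*Step 1: the start.* We claim that $\omega_1,\dots,\omega_{k_0}$ are distinct and satisfy
$$\varepsilon t\lesssim|\omega_j|\le t,\qquad\omega_1+\dots+\omega_{k_0}\ge t/2. \tag{4.6}$$
This is clear for $\ell\ge5$, so let $\ell\le3$. Here $\vartheta_1=O(t/\varepsilon)$. By (4.5), there is a fixed neighborhood of zero on which
$$\operatorname{Im}e_1(\omega)=-\theta(\omega)\,\varepsilon(\omega-t)^3/64,\qquad\theta(\omega)\in[\tfrac12,2].$$
Within this neighborhood, $\operatorname{Im}e_1\cdot\operatorname{Im}h\ge0$ for $\omega\notin(0,t)$. Outside it, $|e_1|\lesssim\varepsilon|\operatorname{Im}h|$. Hence $|\operatorname{Im}(h+e_1)|\ge|\operatorname{Im}h|/2$ for all $\omega\notin(0,t)$.

Furthermore, $\operatorname{Im}(h+e_1)$ is positive at $0$ and negative at $t$, and $|e_1|\lesssim\varepsilon(\chi+t^2)$. So Lemma 4.2 applies with $r=t$. Part (i) gives $\omega_2\in(-t/2,t)$. If $|\omega_2|\le t/2$, part (ii) gives $\varepsilon t^3\lesssim t^2|\omega_2|$. This proves (4.6).

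*Step 2: the induction.* Put $r_k:=\prod_{j\le k}|\omega_j/4|^{3/q}$. We show that, for all $k\ge k_0$,
$$r_k\le\tfrac12\min_{j\le k}|\omega_j|, \tag{4.7}$$
$$(\varepsilon t)^{1/\ell}r_k\lesssim|\omega_{k+1}|<r_k. \tag{4.8}$$
Since $r_{k_0}\le t^{6/5}$, (4.6) gives (4.7) for $k=k_0$. Assume (4.7) up to $k$ and (4.8) up to $k-1$. Then the frequencies are distinct, and both $|\omega_j|$ and $r_j$ at least halve at each step after $k_0$. Consequently,
$$kr_k\lesssim t^{6/5},\qquad\sum_{k_0<j\le k}|\omega_j|\le2t^{6/5},\qquad\sum_{j\le k}\frac{r_k}{|\omega_j|}\lesssim1. \tag{4.9}$$
So Lemma 4.3 applies, and $\vartheta_k\le t^2$.

First let $|\omega|\le r_k$. By (4.7) and (4.9), $\prod_j|(\omega-\omega_j)/4|^3\asymp r_k^q$. Modulo $\pi/2$, the argument of $e_k(\omega)$ is $\frac34\sum_j\omega_j+O(t^{6/5})$. By (4.6) and (4.9), this number lies between $t/4$ and $O(t)$. Therefore
$$|e_k(\omega)|\lesssim\varepsilon r_k^q,\qquad|\operatorname{Im}e_k(\omega)|\gtrsim\varepsilon t\,r_k^q\qquad(|\omega|\le r_k). \tag{4.10}$$

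For larger $|\omega|$, consider $\Phi(y):=y^{-q}\prod_j((y+|\omega_j|)/4)^3$. This is a sum of powers of $y$ with positive coefficients, so it is convex in $\log y$. Since $\Phi(r_k)\lesssim1$ and $\Phi(1)\le1$, (4.5) gives $|e_k|\lesssim\varepsilon|\omega|^q$ for $r_k\le|\omega|\le1$. For $|\omega|\ge1$, it gives $|e_k|\lesssim\varepsilon/|\omega|$. By (4.2),
$$|e_k|\lesssim\varepsilon|\operatorname{Im}h|\qquad(|\omega|\ge r_k). \tag{4.11}$$
The constants in (4.9)–(4.11) do not depend on $k$, or on the constant in (4.8).

For small $\varepsilon$, (4.10) and (4.11) show that $|e_k|\le\chi+r_k^2$ and that $\operatorname{Im}(h+e_k)$ changes sign on $[-r_k,r_k]$. Apply Lemma 4.2 with $r=r_k$. Part (i) and (4.11) give $|\omega_{k+1}|<r_k$. Part (ii) and (4.10) give $\varepsilon t\,r_k^q\lesssim r_k^2|\omega_{k+1}|^\ell$. This is (4.8).

Since $|\omega_{k+1}|\le t^{6/5}$ and $3/q\ge1/\ell$,
$$\frac{r_{k+1}}{|\omega_{k+1}|}\lesssim(\varepsilon t)^{-1/\ell}|\omega_{k+1}|^{3/q}\le\big(t^{1/5}/\varepsilon\big)^{1/\ell}.$$
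For small $t$ this gives (4.7) for $k+1$, which closes the induction.

For $k>k_0$ we have $r_k=r_{k-1}|\omega_k/4|^{3/q}$. Applying (4.8) to $k-1$ and to $k$ yields the inequalities in (ii).

*Step 3: finite matrices.* Let $\mathcal U$ be the span of $\mathcal U_N$, its complex conjugate, $\mathbf b$, and the first $d+1$ unit vectors. This subspace is $\mathcal S^*$-invariant, contains $\mathbf c$, and has a real orthonormal basis $U$. By (4.4), the real system $(U^TA_\infty U,\ U^T\mathbf b,\ \mathbf c^TU)$ has the state $U^T\mathbf x(s)$ and the transfer function $h$. For $k\le N$, its subspaces at the frequencies above are $U^T\mathcal U_k$, so its reduced functions are $h+e_k$.

Realize $g$ in the same way on the span of the first $(\ell+1)/2$ unit vectors, with the coefficients of the polynomial $(s+1)g$ in $\zeta$ as output vector. The starting frequencies generate this whole space, because a confluent Vandermonde matrix has full rank. Thus $g$ is reproduced exactly.

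Take the direct sum of the two realizations. Its subspaces split accordingly, and its reduced functions are $\operatorname{diag}(h+e_k,g)$. By induction on $k$, it produces the same iterates $\omega_1,\dots,\omega_{N+1}$. Its order is at most $6N+d+2+(\ell+1)/2\le6N+2q$. Compression preserves the bounds in (i). ∎

**Remark 4.5.** The function $H$, the number $\beta$ and the norm bounds are the same for all $N$. Hence, in Case B, the exponent $\rho$ of Theorem 3.4 cannot be increased for any $\ell$. With the single starting frequency used in [1], the choice $\ell=1$ gives order exactly $2$, and $\ell=3$ gives order exactly $8/5$. The estimates $1/\mu(\omega_k)$ of the radius have the same order, because $\mu''(0)\ne0$. This does not contradict [1, Theorem 3.7], which excludes $\omega_*=0$. It shows that this exclusion is necessary, even for analytic $\mu$ and strictly dissipative $A$.

## 5 Conclusion

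Under quadratic growth and non-degeneracy, the subspace method has local R-order at least $2$ at every maximizer where the transfer function is not real. At zero frequency it has R-order at least $(\ell+5)/(\ell+2)$, and our examples attain this order. Thus the quadratic rate observed in [1] at zero frequency is guaranteed, under these assumptions, when $H'(0)\ne0$, and it can fail otherwise.

Some questions remain. We have not shown that the order $2$ is attained in Case A. A nonzero $\omega_*$ with real $H(\mathrm i\omega_*)$ is covered only in Case C. The realizations in Section 4 are not minimal, and for $\ell\ge5$ they use several starting frequencies.
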